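# MONOTONE RESPONSE-ADAPTIVE DESIGNS: EXACT OPTIMALITY AND FISHER'S EXACT TEST

Claude

*Autonomous unpublished manuscript*

The efficiency of a response-adaptive design, and the validity of the usual analysis after it, are normally large sample statements. We show that both have exact counterparts. Consider two treatments and a target allocation whose log odds have one-sided influence at most one. A posterior mean version of the efficient randomized-adaptive design (ERADE) then minimizes the mean squared allocation error, averaged over beta or Dirichlet process priors of mass at least $3/2$, among all designs and at every sample size. This design is *monotone*, in a sense introduced here. After every monotone design, Fisher's exact test is valid without adjustment for any binary endpoint, and for binary responses a uniformly most powerful unbiased test exists. For binary responses, smooth targets and designs that do not depend on the sample size, the influence condition is also necessary, both for attaining our lower bound and for the existence of uniformly most powerful similar tests. For several treatments and separable targets satisfying the same condition, we obtain an exactly optimal design under a weighted loss. Its pairwise Fisher tests are valid once the most favorable patient is left out.

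*AMS 2020 subject classifications.* Primary 62L05, 62F03; secondary 62C10.

*Key words and phrases.* Response-adaptive designs, biased coin design, Dirichlet process, Fisher's exact test, finite sample optimality.

**1. Introduction.** A response-adaptive design steers a clinical trial toward an allocation proportion that depends on the unknown response distributions. Two questions arise: how closely can the target be followed, and how may the resulting data be analyzed?

In large samples the answers are known. Hu, Rosenberger and Zhang (2006) found a Cramér–Rao bound for the asymptotic variance of the allocation. Hu, Zhang and He (2009) attained it with the ERADE, a generalization of Efron's (1971) biased coin, and showed that the usual estimators keep their normal limits. Efficient designs for several treatments are given by Alkhnefr, Hu and Zhai (2025), Yagouti, Degenne and Kaufmann (2026) and Zhang (2026). The last of these also attains the best limiting selection bias and entropy. Zhang and Zhang (2026) allow grouped, delayed and missing responses, and Baldi Antognini, Frieri and Zagoraiou (2026) study nonparametric targets. The notion of efficiency in this work is asymptotic.

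At a given sample size, both questions have been treated mainly by computation. Optimal designs are found by backward induction or related methods [Berry and Fristedt (1985), Baas, Braaksma and Boucherie (2024)]. Exact tests are obtained by enumerating or rerunning the particular design [Wei (1988), Simon and Simon (2011), Baas, Jacko and Villar (2025)]. The Michigan ECMO trial showed how sharply such tests can disagree [Begg (1990)], and type I error control under optimal allocations is still a concern [Pin, Villar and Rosenberger (2025)].

In this paper we answer both questions exactly for a class of targets, and we determine the boundary of that class. Call an allocation rule monotone if a treatment whose turn has come cannot lose its turn through further responses on the other treatment. Responses are assumed to be immediate and i.i.d. within each treatment. The results are as follows.

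(i) We give an explicit lower bound for the Bayes mean squared allocation error of every two-treatment design. Under an influence condition on the target and for Dirichlet priors (Conditions A and B), a monotone version of the ERADE attains it at every sample size. If the influence condition is strict and the responses are binary, all but the last $o(n)$ patients may be randomized by any procedure that converges to the target.

(ii) After any monotone design, Fisher's exact test keeps its level as it stands. The endpoint tested need not be the one that drives the allocation. For binary responses, Tocher's (1950) theorem on uniformly most powerful unbiased tests extends to these designs.

(iii) For binary responses, smooth targets and designs that do not use the sample size, the lower bound is attainable for exactly the same targets as admit uniformly most powerful similar tests. They are the targets that satisfy Condition A. This is an exact link between variability and power, which Hu and Rosenberger (2003) related by an expansion.

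(iv) For several treatments and separable targets, under the same conditions, an index rule is exactly optimal for a weighted loss. Each pairwise Fisher test is valid after leaving out one patient, whatever the response distributions of the other treatments.

The main observation behind (i) is that, for any design, the event that treatment 1 receives at least $j$ patients depends on two samples of *fixed* sizes. This is related to the theory of stopping points in the plane [Krengel and Sucheston (1981), Mandelbaum and Vanderbei (1981)]. The proof of (ii) views the trial as reading one sequence from both ends. Its one-sample ancestor is the familiar fact that curtailment does not change a binomial test. The optimality argument in (iv) is the one for deteriorating bandits [Gittins, Glazebrook and Weber (2011)] and for Webster's apportionment method [Balinski and Young (1982)]. One step in (iii) is an adversary argument in the manner of Blackwell (1956).

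Section 2 defines the design and states its optimality. Section 3 treats inference and the converse, and Section 4 treats several treatments. Section 5 lists the limitations. All proofs are in the Appendix.

**2. Exactly optimal designs.** We begin with two treatments.

*General framework.* Responses take values in a standard Borel space $\mathcal Y$. The $j$th patient who receives treatment $k$ has response $\xi_{j,k}$, observed before the next assignment. These variables are independent, and $\xi_{j,k}$ has distribution $G_k$. A *design* chooses each treatment as a measurable function of the earlier assignments and responses and of an independent random seed. It may use the total sample size $n$. Let $N_{m,k}$ be the number of the first $m$ patients who receive treatment $k$.

A *sample* $\mathbf x$ is a finite multiset in $\mathcal Y$, of size $|\mathbf x|$. Put $\mathbf x_k(j)=\{\xi_{1,k},\dots,\xi_{j,k}\}$. A *rule* is a measurable function $d(\mathbf x_1,\mathbf x_2)\in\{1,2\}$ that chooses the next treatment from the two current samples.

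DEFINITION 2.1. A rule is *monotone* if
$$d(\mathbf x_1,\mathbf x_2)=1,\quad \mathbf x_1'\subset\mathbf x_1,\quad \mathbf x_2'\supset\mathbf x_2\quad\Longrightarrow\quad d(\mathbf x_1',\mathbf x_2')=1 .$$
A design for $n$ patients is *monotone* if its final counts $N_{n,1},N_{n,2}$ always equal those of one fixed monotone rule applied to the same variables $\xi_{j,k}$.

Thus a monotone design may randomize the order of the assignments.

The target is a measurable function $\rho=\rho(G_1,G_2)\in(0,1)$, defined for $G_1,G_2$ in a class $\mathcal G$. This class is assumed closed under the contaminations
$$G^{\varepsilon,y}=(1-\varepsilon)G+\varepsilon\delta_y,\qquad 0<\varepsilon<1,\ y\in\mathcal Y .$$
Write $\ell=\log\{\rho/(1-\rho)\}$. For binary responses we identify $G_k$ with its success probability $P_k=1-Q_k\in(0,1)$ and put $\theta=(P_1,P_2)$. Errors will be averaged over a prior $\Pi$ for $(G_1,G_2)$, and $\mathsf E_\Pi$ denotes the resulting expectation.

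CONDITION A. There is a $\beta\in[0,1]$ such that, for all $G_1,G_2,\varepsilon$ and $y$,
$$\ell(G_1^{\varepsilon,y},G_2)-\ell(G_1,G_2)\le-\beta\log(1-\varepsilon),\qquad
\ell(G_1,G_2)-\ell(G_1,G_2^{\varepsilon,y})\le-\beta\log(1-\varepsilon).$$

CONDITION B. Under $\Pi$, the $G_k$ are independent Dirichlet processes with values in $\mathcal G$, whose base measures have total mass at least $3/2$.

Condition A bounds the influence of a response on the log odds of its own treatment. For binary responses and continuously differentiable $\rho$, it is equivalent to
$$(y-P_1)\frac{\partial\ell}{\partial P_1}\le\beta,\qquad -(y-P_2)\frac{\partial\ell}{\partial P_2}\le\beta,\qquad y=0,1. \tag{2.1}$$
To see this, differentiate along the path $u\mapsto y+e^{-u}(P_k-y)$. In the binary case, Condition B asks for independent beta priors whose two parameters sum to at least $3/2$, such as the uniform prior.

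*Monotone ERADE.* Let $\tilde\rho(\mathbf x_1,\mathbf x_2)$ be the posterior mean of $\rho$, and define
$$\Lambda(\mathbf x_1,\mathbf x_2)=\log\frac{\tilde\rho(\mathbf x_1,\mathbf x_2)}{1-\tilde\rho(\mathbf x_1,\mathbf x_2)}-\log\frac{|\mathbf x_1|+1/2}{|\mathbf x_2|+1/2}.$$
Write $\tilde\rho_m$ and $\Lambda_m$ for their values after $m$ patients. Then $\Lambda_m\ge0$ means $N_{m,1}+1/2\le(m+1)\tilde\rho_m$, so that treatment 1 is behind its estimated share.

Choose any *reference procedure*, for example the original ERADE or the doubly adaptive biased coin of Hu and Zhang (2004). Let $q_{m+1}$ be its probability of assigning treatment 1 next. The monotone ERADE assigns patient $m+1$ to treatment 1 with probability
$$p_{m+1}=\begin{cases}q_{m+1},&\text{if }|\Lambda_m|<(1-\beta)\log\dfrac{n}{m+1},\\[2mm] I\{\Lambda_m\ge0\},&\text{otherwise.}\end{cases}\tag{2.2}$$
If $\beta=1$, the design is deterministic given the responses and does not involve $n$.

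EXAMPLE 1 (*Balance*). For $\rho=1/2$ we may take $\beta=0$. The reference procedure is followed until the imbalance is large relative to the number of remaining patients, and the trial ends with $N_{n,1}=\lceil n/2\rceil$. This resembles the truncated binomial design of Blackwell and Hodges (1957).

EXAMPLE 2 (*Binary response*). Let $\rho=g(P_1)/\{g(P_1)+g(P_2)\}$, with $g$ positive and locally Lipschitz. Condition A becomes $-\beta/P\le g'(P)/g(P)\le\beta/Q$ almost everywhere. It holds in the following cases.

(i) The urn allocation, $g=1/Q$, has $\beta=1$. More generally, one may take $g=Q^{-\beta}$.

(ii) The allocation of Rosenberger et al. (2001), $g=\sqrt P$, with $P$ truncated below at $c\in[1/3,1)$, has $\beta=(1-c)/(2c)$.

(iii) The Neyman allocation, $g=\sqrt{PQ}$, with $P$ truncated to $[c,1-c]$ for $c\in[1/4,1/2]$, has $\beta=(1-2c)/(2c)$.

(iv) The Neyman allocation for the log odds ratio, $g=(PQ)^{-1/2}$, has $\beta=1/2$.

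EXAMPLE 3 (*General response*). Let $\mu(G)\in(0,\infty)$ be the mean of a nonnegative loss, such as days in hospital, and allocate in proportion to $\mu(G_k)^{-\beta}$. Condition A holds because $\mu(G^{\varepsilon,y})\ge(1-\varepsilon)\mu(G)$. It fails for the Neyman allocation with unbounded responses, since one response can raise a variance arbitrarily.

To state the main result, let
$$\tilde\rho_{n,j}=\tilde\rho\bigl(\mathbf x_1(j-1),\mathbf x_2(n-j)\bigr),\qquad j=1,\dots,n .$$
This is the posterior mean in a nonadaptive trial with group sizes $j-1$ and $n-j$.

THEOREM 2.1. (i) *For every target, every prior and every design,*
$$\mathsf E_\Pi(N_{n,1}-n\rho)^2\ \ge\ V_n:=n^2\,\mathsf E_\Pi\rho^2-\sum_{j=1}^n\mathsf E_\Pi\bigl(2n\tilde\rho_{n,j}-2j+1\bigr)^+ .\tag{2.3}$$

(ii) *Under Conditions A and B, the monotone ERADE attains $V_n$ for every $n$ and every reference procedure. It is a monotone design, and*
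$$\{N_{n,1}\ge j\}=\{n\tilde\rho_{n,j}\ge j-1/2\},\qquad j=1,\dots,n.\tag{2.4}$$

The competitors in (2.3) include designs tailored to $n$ by dynamic programming. For binary responses the mean squared error is continuous in $\theta$, so no design can improve on (2.2) at one $\theta$ without doing worse at another.

Identity (2.4) gives the exact distribution of the allocation under any $G_1,G_2$. It also yields the first part of the next theorem.

THEOREM 2.2. *Let the responses be binary, let Conditions A and B hold, and let $\rho$ be differentiable at the true $\theta$. Put $v=\rho(\theta)$.*

(i) *Under the monotone ERADE, $\sqrt n(N_{n,1}/n-v)\xrightarrow{D}\mathrm N(0,\sigma^2)$, where*
$$\sigma^2=\Bigl(\frac{\partial\rho}{\partial P_1}\Bigr)^2\frac{P_1Q_1}{v}+\Bigl(\frac{\partial\rho}{\partial P_2}\Bigr)^2\frac{P_2Q_2}{1-v}$$
*is the Cramér–Rao bound.*

(ii) *Suppose that $\beta<1$, and that the reference procedure does not depend on $n$ and, run alone, satisfies $N_{m,1}/m\to v$ a.s. Then, almost surely, it assigns the first $n-o(n)$ patients in (2.2). If its rate of convergence is $O(\sqrt{m^{-1}\log\log m})$ a.s., then $o(n)$ may be replaced by $O(\sqrt{n\log\log n})$.*

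REMARK 2.1. In case (ii), the limiting selection bias and entropy per patient are those of the reference procedure. A convergent procedure, however variable, thus becomes exactly optimal through changes to a vanishing fraction of its assignments.

**3. Exact inference.** Fix a measurable set $\mathcal S\subset\mathcal Y$, call a response in $\mathcal S$ a success, and put $P_k=G_k(\mathcal S)$. A *table* $t=(s_1,f_1,s_2,f_2)$ lists the successes and failures on each treatment. Fisher's one-sided $p$-value is
$$\pi(t)=\sum_{i\ge s_1}\binom{s_1+f_1}{i}\binom{s_2+f_2}{s_1+s_2-i}\Big/\binom{s_1+f_1+s_2+f_2}{s_1+s_2}.$$
We write $t\succeq t'$ if $t$ is at least as favorable to treatment 1 in every cell, that is,
$$s_1\ge s_1',\qquad f_1\le f_1',\qquad s_2\le s_2',\qquad f_2\ge f_2'.$$
Let $T$ be the final table and $S$ the total number of successes. A test is *similar* at level $\alpha$ if its rejection probability equals $\alpha$ whenever $P_1=P_2$.

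THEOREM 3.1. *Consider any monotone design for $n$ patients, and let $0<\alpha<1$.*

(i) *For every set $\mathcal S$ and all $G_1,G_2$ with $P_1\le P_2$,*
$$\mathsf P\{\pi(T)\le\alpha\mid S\}\le\alpha .$$

(ii) *Suppose that the responses are binary. Then the possible tables with a given $S$ are totally ordered by $\succeq$. Consider the test that rejects for the highest of them, randomized to have conditional size $\alpha$ when $P_1=P_2$. It is uniformly most powerful among similar tests against $P_1>P_2$, and it is uniformly most powerful unbiased for the hypothesis $P_1\le P_2$. It rejects whenever $\pi(T)\le\alpha$.*

REMARK 3.1. Part (i) does not assume $G_1=G_2$. The allocation may be driven by a surrogate on which the treatments differ, while the test concerns survival or toxicity. Rerandomization tests do not cover this case, since they require the responses that drive the allocation to be unaffected by treatment. By symmetry, twice the smaller one-sided $p$-value is a valid two-sided $p$-value.

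REMARK 3.2. Some restriction on the design is needed. Let $P_1=P_2=P$. Give treatment 1 until its one-sided binomial $p$-value at $P$ falls below $\alpha/2$, and give treatment 2 to everyone else. By the law of the iterated logarithm, the switch occurs at a finite time. Fisher's $p$-value then converges to that binomial $p$-value, so the type I error tends to one.

REMARK 3.3. Theorem 3.1 involves no prior and covers some existing designs. Zelen's (1969) play-the-winner rule, started with treatment 1, chooses that treatment if and only if $f_1\le f_2$, so it is monotone. Under Condition A, so is the deterministic version of the binary ERADE of Hu, Zhang and He (2009), with ties given to treatment 1 and $n$ at least the size of its initial stage. Indeed, its estimate is $(s_k+1/2)/(N_k+1)$, where $N_k=s_k+f_k$. A new response on treatment $k$ raises the estimated log odds of that treatment by at most $\log\{(N_k+2)/(N_k+1)\}$, which is less than the increase in $\log N_k$.

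Condition A is exactly what the two optimality properties require.

THEOREM 3.2. *Let the responses be binary, let $\Pi$ be uniform, and let $\rho:(0,1)^2\to(0,1)$ be continuously differentiable. Consider designs, randomized or not, that do not depend on $n$. The following are equivalent.*

(a) *Condition A holds with $\beta=1$.*

(b) *Some design attains $V_n$ for every $n$.*

(c) *Some design satisfies $N_{n,1}/n\to\rho(\theta)$ in probability for every $\theta$ and admits, for every $n$ and $\alpha$, a uniformly most powerful similar test against $P_1>P_2$.*

In particular, without truncation the targets in Example 2(ii) and (iii) have neither property.

The theorem also singles out the urn allocation. If $\rho(P,P)=1/2$ for all $P$, then Condition A with $y=1$ and $1-\varepsilon=Q_1/Q_2$ gives
$$\rho(P_1,P_2)\le Q_2/(Q_1+Q_2)\qquad\text{for }P_1>P_2 .$$
Among such targets with property (b) or (c), the urn allocation therefore gives the better treatment to the most patients.

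**4. Multi-treatment trials.** Let there be $K\ge2$ treatments. An *index rule* is specified by measurable functions $I_k(\mathbf x)$ that are nondecreasing under inclusion of samples. It chooses the treatment with the smallest current index, with ties broken by label. An *index design* is a design whose final counts always equal those of one fixed index rule. For $K=2$, such a design is monotone.

Consider a separable target, with $\rho_k$ proportional to $1/h_k(G_k)$ for positive measurable functions $h_k$. Condition A takes the form
$$h_k(G^{\varepsilon,y})\ge(1-\varepsilon)^\beta h_k(G)\qquad\text{for some }\beta\in[0,1].\tag{4.1}$$
All the targets in Examples 1–3 that satisfy Condition A extend in this way. We use the loss
$$L_n=\sum_{k=1}^Kh_k(G_k)\,(N_{n,k}-n\rho_k)^2 ,$$
which is Pearson's distance between the counts and their targets, multiplied by $n/\sum_kh_k^{-1}$. Define
$$I_k(\mathbf x)=(|\mathbf x|+1/2)\,\mathsf E_\Pi\{h_k(G_k)\mid\mathbf x\}.\tag{4.2}$$
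After $m$ patients, use any reference procedure if the current indices satisfy
$$\log\frac{\max_kI_k}{\min_kI_k}<(1-\beta)\log\frac n{m+K}.\tag{4.3}$$
Otherwise choose the treatment with the smallest index.

THEOREM 4.1. *Assume (4.1) and Condition B, and suppose that (4.2) is finite for every sample. The design just defined is an index design. For every $n$, it minimizes $\mathsf E_\Pi L_n$ among all designs.*

A pairwise comparison is harder than in Section 3, because the number of patients shared by the two treatments now depends on their responses. Let $\pi^*(t)$ be the largest Fisher $p$-value obtainable from $t$ by leaving out at most one patient. By the monotonicity of $\pi$, recalled in the Appendix,
$$\pi^*(t)=\max\{\pi(s_1-1,f_1,s_2,f_2),\ \pi(s_1,f_1,s_2,f_2-1)\},$$
with $\pi^*(t)=1$ if $s_1=0$ or $f_2=0$.

THEOREM 4.2. *Consider any index design for $n$ patients and any set $\mathcal S$. Let $T$ be the final table of two given treatments, say 1 and 2. For all $G_1,\dots,G_K$ with $G_1(\mathcal S)\le G_2(\mathcal S)$ and all $\alpha\in(0,1)$,*
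$$\mathsf P\{\pi^*(T)\le\alpha\}\le\alpha .$$

Nothing is assumed about $G_3,\dots,G_K$. Bonferroni's or Holm's procedure applied to these $p$-values therefore controls the familywise error strongly, over any finite collection of pairs and binary endpoints.

EXAMPLE 2 (*Continued*). For the urn allocation and uniform priors, the index is $(N_k+1/2)(f_k+1)/(N_k+2)$. In the Michigan ECMO trial, one success on ECMO was followed by one failure on conventional therapy and then by ten successes on ECMO. Given these responses, the index rule makes the same twelve assignments. The split of eleven to one would thus also have occurred under an exactly optimal design for this target. Under that design, Fisher's $p$-value $1/12$ is valid by Theorem 3.1.

**5. Concluding remarks.** Monotonicity gives exact forms of two properties usually established asymptotically: minimal allocation error, and validity of an analysis that ignores the design.

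The results have limits. They assume a fixed total sample size and immediate i.i.d. responses, and they give no protection against time trends. The optimality in Theorems 2.1 and 4.1 is for an average over a prior. The usual variance-based targets for Gaussian responses do not satisfy Condition A. Our designs randomize only when $\beta<1$, and their last assignments may be forced. We do not claim that Condition A is necessary for the validity of Fisher's test alone. Nor do we know whether the one-patient correction in Theorem 4.2 can be dropped.

## APPENDIX: PROOFS

We need two lemmas for the results of Section 2.

LEMMA A.1. *For any design and $1\le j\le n$, the event $\{N_{n,1}\ge j\}$ is determined by the seed, the first $j-1$ responses on treatment 1 and the first $n-j$ responses on treatment 2.*

PROOF. Since $N_{n,1}+N_{n,2}=n$, exactly one of two things happens during the trial: treatment 1 is assigned for the $j$th time, or treatment 2 is assigned for the $(n-j+1)$th time. Up to that assignment, the design has seen only the responses listed. □

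We use two standard facts about the Dirichlet process $\mathrm{DP}(a)$ with base measure $a$ of mass $M$ [Ferguson (1973), Sethuraman (1994)]. First, the posterior after observing $y$ is $\mathrm{DP}(a+\delta_y)$. We use this version for every sample. Second, if $G\sim\mathrm{DP}(a)$ and $\varepsilon\sim\mathrm{Beta}(1,M)$ are independent, then $G^{\varepsilon,y}\sim\mathrm{DP}(a+\delta_y)$.

After $j$ responses, Condition B gives $M\ge j+3/2$, and hence
$$\mathsf E(1-\varepsilon)^{-1}=\frac M{M-1}\le\frac{j+3/2}{j+1/2}=:\gamma_j .\tag{A.1}$$

LEMMA A.2. *Under Conditions A and B, adding a response to $\mathbf x_1$ lowers $\Lambda$ by at least $(1-\beta)\log\gamma_{|\mathbf x_1|}$. Adding a response to $\mathbf x_2$ raises $\Lambda$ by at least $(1-\beta)\log\gamma_{|\mathbf x_2|}$.*

PROOF. Let $(G_1,G_2)$ have the current posterior distribution. Take $\varepsilon$ as above for treatment 1, and put $Z=(1-\varepsilon)^{-\beta}\ge1$. Condition A says that
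$$\rho(G_1^{\varepsilon,y},G_2)\le\phi\bigl(\rho(G_1,G_2),Z\bigr),\qquad \phi(r,z)=\frac{rz}{rz+1-r}.$$
For $z\ge1$, the function $\phi$ is concave in each variable separately and increasing in $z$. Since $Z$ is independent of $(G_1,G_2)$, two applications of Jensen's inequality bound the new posterior mean by $\phi(\tilde\rho,\mathsf EZ)$. Hence the log odds of $\tilde\rho$ rise by at most $\log\mathsf EZ$.

By Jensen's inequality and (A.1), $\log\mathsf EZ\le\beta\log\gamma_{|\mathbf x_1|}$. The second term of $\Lambda$ falls by $\log\gamma_{|\mathbf x_1|}$, which proves the first claim. The second is symmetric. □

PROOF OF THEOREM 2.1. We have
$$(N_{n,1}-n\rho)^2=n^2\rho^2-\sum_{j=1}^nI\{N_{n,1}\ge j\}\,(2n\rho-2j+1).$$
By Lemma A.1, we may replace $\rho$ by $\tilde\rho_{n,j}$ in the expectation of the $j$th summand. Thus
$$\mathsf E_\Pi(N_{n,1}-n\rho)^2=n^2\mathsf E_\Pi\rho^2-\sum_{j=1}^n\mathsf E_\Pi\bigl[I\{N_{n,1}\ge j\}(2n\tilde\rho_{n,j}-2j+1)\bigr].\tag{A.2}$$
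This proves (2.3), and it shows that (2.4) implies equality.

To prove (2.4), put $\Lambda_{n,j}=\Lambda(\mathbf x_1(j-1),\mathbf x_2(n-j))$. The right side of (2.4) is the event $\{\Lambda_{n,j}\ge0\}$.

Suppose that $N_{n,1}\ge j$, and let patient $m+1$ be the $j$th on treatment 1. Then $N_{m,1}=j-1$ and $n-j=N_{m,2}+(n-1-m)$. Applying Lemma A.2 to these $n-1-m$ further responses on treatment 2 gives
$$\Lambda_{n,j}\ge\Lambda_m+(1-\beta)\log\Bigl(1+\frac{n-1-m}{N_{m,2}+1/2}\Bigr)\ge\Lambda_m+(1-\beta)\log\frac n{m+1}.$$
The right side is nonnegative, whichever line of (2.2) led to treatment 1.

Suppose instead that $N_{n,1}<j$, and let patient $m+1$ be the $(n-j+1)$th on treatment 2. In the same way,
$$\Lambda_{n,j}\le\Lambda_m-(1-\beta)\log\frac n{m+1}<0 .$$
This proves (2.4).

Finally, the rule that chooses treatment 1 if and only if $\Lambda\ge0$ is monotone by Lemma A.2. It is itself a case of (2.2), with $q_{m+1}=I\{\Lambda_m\ge0\}$. By (2.4), all reference procedures lead to the same final counts. Hence the design is monotone. □

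PROOF OF THEOREM 2.2. The function $\rho$ is bounded and differentiable at $\theta$. So for each $\eta>0$ there is a $C_\eta$ such that, for all $\theta'$,
$$|\rho(\theta')-v-\nabla\rho(\theta)\cdot(\theta'-\theta)|\le\eta\|\theta'-\theta\|+C_\eta\|\theta'-\theta\|^2 .$$
Suppose that both sample sizes are of order $n$, and let $\hat\theta$ be the vector of success rates. The posterior has mean $\hat\theta+O(n^{-1})$ and variance $O(n^{-1})$. With $\delta_n=\|\hat\theta-\theta\|+n^{-1/2}$, it follows that
$$|\tilde\rho-v-\nabla\rho(\theta)\cdot(\hat\theta-\theta)|\le C\{\eta\,\delta_n+(1+C_\eta)\delta_n^2\},\tag{A.3}$$
where $C$ does not depend on $\eta$.

For (i), take $j=\lceil nv+z\sqrt n\rceil$. The sample sizes in $\tilde\rho_{n,j}$ are not random. So (A.3) and the central limit theorem give $\sqrt n(\tilde\rho_{n,j}-v)\xrightarrow{D}\mathrm N(0,\sigma^2)$. By (2.4),
$$\mathsf P\{N_{n,1}\ge nv+z\sqrt n\}=\mathsf P\{\sqrt n(\tilde\rho_{n,j}-v)\ge z+o(1)\},$$
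which proves (i).

For (ii), run the reference procedure alone with the same responses and seed. By (A.3), $\Lambda_m\to0$ a.s. along this run. Let $m_n\le n-1$ be the first $m$ at which the inequality in (2.2) fails. The two designs agree on the first $m_n$ patients, and
$$m_n+1\ge n\exp\{-|\Lambda_{m_n}|/(1-\beta)\}.$$
Since $\Lambda_m$ is bounded, $m_n$ is of order $n$. Therefore
$$n-m_n\le1+n|\Lambda_{m_n}|/(1-\beta)=o(n).$$
Under the rate assumption, (A.3) and the law of the iterated logarithm give $\Lambda_m=O(\sqrt{m^{-1}\log\log m})$ a.s. This proves the last claim. □

For the results on inference, write $t^{(k)}=(s_k,f_k)$ and $c(t)=t^{(1)}+t^{(2)}$, and let $|t|$ be the number of patients in $t$. For pairs of counts, $\le$ is the componentwise order and $\ll$ means strict inequality in both components.

For binary responses, a history or table is *attainable* if it has positive probability. This does not depend on $\theta\in(0,1)^2$. Under any design, among histories with the same $c(t)$, the likelihood ratio of $\theta$ to a point with $P_1=P_2$ is proportional to
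$$(P_1/P_2)^{s_1}(Q_1/Q_2)^{f_1}.\tag{A.4}$$

LEMMA A.3. *Run a monotone rule with binary responses. Let $T_m$ be the table after $m$ patients, and put $C_m=c(T_m)$.*

(i) *The attainable tables with a given value of $c(t)$ are totally ordered by $\succeq$.*

(ii) *If $0<P_1\le P_2<1$, then $\mathsf P\{\pi(T_m)\le\alpha\mid C_m,C_{m+1}\}\le\alpha$.*

PROOF. (i) Suppose that $t$ and $u$ are attainable and incomparable, with $c(t)=c(u)$. After exchanging them if necessary, $u^{(1)}\ll t^{(1)}$ and $t^{(2)}\ll u^{(2)}$.

On the way to $t$, treatment 1 was last chosen at a table $t'$ with $t'^{(1)}\ge u^{(1)}$ and $t'^{(2)}\le t^{(2)}$. On the way to $u$, treatment 2 was last chosen at a table $u'$ with $u'^{(1)}\le u^{(1)}$ and $u'^{(2)}\ge t^{(2)}$. Thus $u'^{(1)}\le t'^{(1)}$ and $u'^{(2)}\ge t'^{(2)}$. By monotonicity the rule chooses treatment 1 at $u'$, a contradiction.

(ii) Fix $C_m$ and the response $y$ of patient $m+1$. Let $t=(s_1,f_1,s_2,f_2)$ be the lowest attainable table with these totals and $\pi(t)\le\alpha$. If there is none, there is nothing to prove. By (i), it suffices to bound the conditional probability of $\{T_m\succeq t\}$.

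First let $P_1=P_2$. The responses in order of arrival are then i.i.d., so the first $m$ of them are conditionally uniform over all arrangements with totals $C_m$. Form a word $\omega$ by listing the responses on treatment 1 in order, followed by those on treatment 2 in *reverse* order.

The original sequence can be recovered from $\omega$: run the rule, taking each response from the left end of the unread part when treatment 1 is chosen, and from the right end otherwise. The map is therefore a bijection of the arrangements with totals $C_m$, and $\omega$ is also uniform.

If $T_m\succeq t$, then $\omega$ has an initial segment with at least $s_1$ successes and at most $f_1$ failures. Whether this segment is shorter or longer than $s_1+f_1$, the first $s_1+f_1$ letters of $\omega$ contain at least $s_1$ successes. The last event has the hypergeometric probability $\pi(t)$. Hence
$$\mathsf P\{T_m\succeq t\mid C_m,C_{m+1}\}\le\pi(t)\le\alpha.\tag{A.5}$$

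Now let $P_1<P_2$. For an attainable $u$ with totals $C_m$, let $u^+$ be the next table when the response is $y$. We claim that the map $u\mapsto u^+$ preserves the order. Otherwise, by (i), it would strictly reverse some pair. The difference between their values of $s_1-f_1$ would then pass from at least $1$ to at most $-1$. This is impossible, since the two increments of $s_1-f_1$ both lie in $\{0,1\}$ or both lie in $\{-1,0\}$.

The conditional law of $T_m$ is its law for $P_1=P_2$, reweighted at $u$ by the value of (A.4) at $u^+$. These weights are nonincreasing along the order. The reweighting therefore cannot increase the probability in (A.5). □

PROOF OF THEOREM 3.1. We may replace the design by its monotone rule, since both give the same final table.

(i) We may assume that $\mathcal S$ and its complement are nonempty. Generate the responses on treatment $k$ from three independent sequences: Bernoulli$(P_k)$ indicators, an i.i.d. list from $G_k(\cdot\mid\mathcal S)$, and an i.i.d. list from $G_k(\cdot\mid\mathcal S^c)$. The $i$th success takes the $i$th value of the first list, and the $i$th failure takes the $i$th value of the second. A list for a class of probability zero is chosen arbitrarily.

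Given the four lists, the sample on treatment $k$ is a function of $(s_k,f_k)$ that increases under inclusion. The rule thus becomes a monotone rule for binary responses. Lemma A.3(ii) gives, conditionally on the lists,
$$\mathsf P\{\pi(T)\le\alpha,\ S=s\}\le\alpha\,\mathsf P\{S=s\}.$$
Both sides are polynomials in $(P_1,P_2)$, so the inequality extends to $P_k\in\{0,1\}$. Averaging over the lists proves (i).

(ii) The ordering is Lemma A.3(i). The table is sufficient. When $P_1=P_2$, the statistic $S$ is sufficient and binomial, hence complete. Every similar test therefore has conditional size $\alpha$ given $S$.

For every $P_1>P_2$, the ratio (A.4) increases along the order. By the Neyman–Pearson lemma, the stated test maximizes the conditional power against all these alternatives at once. Its rejection probability is at least $\alpha$ when $P_1>P_2$, and at most $\alpha$ when $P_1\le P_2$, where (A.4) is nonincreasing.

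Unbiased tests are similar by continuity of the power function, so the test is uniformly most powerful unbiased. The last assertion follows from (A.5). □

PROOF OF THEOREM 3.2. For $\beta=1$, the monotone ERADE does not depend on $n$. So (a) implies (b) and (c) by Theorems 2.1, 2.2 and 3.1.

For the converse, fix a design. Any attainable history can be continued with prescribed responses, by taking at each step a treatment of positive conditional probability. Let $\mathcal L$ be the set of subsequential limits in $(0,\infty)^4$ of sequences $t_n/n$, where $t_n$ is attainable and $|t_n|=n$. Define
$$\Gamma(t)=s_1+f_1-|t|\,\rho\Bigl(\frac{s_1}{s_1+f_1},\frac{s_2}{s_2+f_2}\Bigr),\qquad
w(\theta)=\bigl(\rho P_1,\ \rho Q_1,\ (1-\rho)P_2,\ (1-\rho)Q_2\bigr).$$
The function $\Gamma$ is continuously differentiable and homogeneous of degree one on $(0,\infty)^4$. Its zeros with $|t|=1$ are the points $w(\theta)$.

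At $w(\theta)$, its partial derivative for the cell of response $y$ is $a_y$ on treatment 1 and $-b_y$ on treatment 2, where
$$a_y=(1-\rho)\Bigl\{1-(y-P_1)\frac{\partial\ell}{\partial P_1}\Bigr\},\qquad
b_y=\rho\Bigl\{1+(y-P_2)\frac{\partial\ell}{\partial P_2}\Bigr\}.$$
By (2.1), we must show that all $a_y$ and $b_y$ are nonnegative. Note that
$$P_1a_1+Q_1a_0=1-\rho>0,\qquad P_2b_1+Q_2b_0=\rho>0.\tag{A.6}$$

*Step 1. If $w(\theta)\in\mathcal L$ and $\Gamma$ vanishes on $\mathcal L$ near $w(\theta)$, then all $a_y,b_y\ge0$ at $\theta$.*

Suppose that $a_y<0$. By (A.6), $b_{y'}>0$ for some $y'$. Take attainable histories with $t_n/n\to w(\theta)$ along a subsequence. Continue each for $\lfloor\delta n\rfloor$ patients, with response $y$ on treatment 1 and $y'$ on treatment 2.

For small $\delta$ and large $n$, every such patient lowers $\Gamma$ by at least a fixed positive amount, whichever treatment is chosen. Since $\Gamma(t_n)=o(n)$, we obtain a point of $\mathcal L$ within $O(\delta)$ of $w(\theta)$ at which $\Gamma<0$. This is a contradiction. The case $b_y<0$ is symmetric.

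*Step 2.* (b) *implies* (a).

Write $N=N_{n,1}$. By (A.2), equality in (2.3) forces
$$n\tilde\rho_{n,N}\ge N-\tfrac12\quad\text{if }N\ge1,\qquad n\tilde\rho_{n,N+1}\le N+\tfrac12\quad\text{if }N<n.\tag{A.7}$$
These posterior means use the observed data with one response removed, so (A.7) holds at every attainable history. If $t_n/n\to t\in\mathcal L$, both means converge to the value of $\rho$ at the success rates of $t$. Hence $\Gamma=0$ on $\mathcal L$.

Now fix $\theta$. Almost surely, the posteriors given $\mathbf x_k(j)$, $j\ge0$, form a tight family in $(0,1)$. So all the $\tilde\rho_{n,j}$ are bounded away from 0 and 1. By (A.7), so is $N/n$ for large $n$. Any limit point of the normalized table then lies in $\mathcal L$ and has success rates $\theta$, so it equals $w(\theta)$. Step 1 now applies.

*Step 3. Under* (c), *attainable tables with the same $c(t)$ are totally ordered.*

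Suppose that $t$ and $u$ are attainable, with $c(t)=c(u)$ and $t^{(1)}\ll u^{(1)}$. Write (A.4) as $\exp(\lambda s_1-\mu f_1)$. As $\theta$ ranges over the alternatives, $(\lambda,\mu)$ ranges over all of $(0,\infty)^2$.

As in the proof of Theorem 3.1, similar tests have conditional size $\alpha$. A uniformly most powerful one, $\psi$, must therefore be conditionally most powerful for every $(\lambda,\mu)$. By sufficiency we may take it to be a function of the table.

For irrational $\lambda/\mu$, the conditional most powerful test is unique, so we can choose $\alpha$ to force $0<\psi(t)<1$. Some alternatives rank $u$ strictly above $t$, and others rank it strictly below. The necessity part of the Neyman–Pearson lemma then gives both $\psi(u)=1$ and $\psi(u)=0$, a contradiction.

*Step 4.* (c) *implies* (a).

For every $\theta'$, consistency provides attainable tables $u_n$ with $u_n/n\to w(\theta')$ along the full sequence. In particular, $w(\theta')\in\mathcal L$. We claim that
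$$t-w(\theta')\ne(z_1,z_0,-z_1,-z_0)\qquad\text{for all }t\in\mathcal L,\ \text{all }\theta'\text{ and all }z_1z_0>0.\tag{A.8}$$

Suppose otherwise, and let $t_n/n\to t$ along a subsequence. The points $t$ and $w(\theta')$ have the same pooled success rate $\bar P\in(0,1)$. The table $u_{n-\lfloor\delta n\rfloor}$ has $\delta n\bar P+o(n)$ fewer successes than $t_n$. It can therefore be continued to an attainable table with exactly the totals of $t_n$. For small $\delta$ and large $n$, these two tables are incomparable, contrary to Step 3. This proves (A.8).

Call $\theta$ regular if $(a_1+b_1,a_0+b_0)\ne(0,0)$. For regular $\theta$, there are $z_1,z_0>0$ such that $\Gamma$ has a nonzero derivative at $w(\theta)$ in the direction $(z_1,z_0,-z_1,-z_0)$. The line in this direction through any $t\in\mathcal L$ near $w(\theta)$ then contains a point $w(\theta')$. By (A.8), $t=w(\theta')$, so $\Gamma(t)=0$. Step 1 shows that all $a_y,b_y\ge0$ at every regular $\theta$.

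By continuity, it remains to show that regular points are dense. By (A.6), the derivative of $\Gamma$ at $w(\theta)$ in the direction $(P_1,Q_1,-P_2,-Q_2)$ is one. So the points $w(\theta)$ form a continuously differentiable surface in $\{|t|=1\}$.

If an open set contained no regular point, the constant vector $(1,1,-1,-1)$ would be tangent to an open piece of this surface. That piece would contain a segment in this direction, and the endpoints of the segment would contradict (A.8). □

PROOF OF THEOREM 4.1. Write $I_{k,j}=I_k(\mathbf x_k(j))$. By Jensen's inequality and (A.1), $\mathsf E(1-\varepsilon)^\beta\ge\gamma_j^{-\beta}$. So (4.1) gives, for all responses,
$$I_{k,j+1}\ge\gamma_j^{1-\beta}I_{k,j}.\tag{A.9}$$
Thus (4.2) defines an index rule.

Call $(k,j)$ an *item*, which is taken when treatment $k$ is assigned for the $(j+1)$th time. Order the items lexicographically by $(I_{k,j},k,j)$. The index rule takes the first $n$ items. We show that our design takes only items among these.

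This is clear when it takes the smallest remaining item, since fewer than $n$ have been taken. Suppose instead that (4.3) holds. Then $\beta<1$ and $r=n/(m+K)>1$. By (A.9), every item $(k,j)$ whose value does not exceed the largest current index satisfies
$$j+1/2<r(N_{m,k}+1/2).$$
There are at most $r(N_{m,k}+1)$ such items for treatment $k$, and so at most $n$ in all. Every current item is therefore among the first $n$. Hence the design is an index design.

For an arbitrary design, $\{N_{n,k}>j\}$ is determined by the seed, the first $j$ responses on treatment $k$ and the responses on the other treatments. Since the priors are independent,
$$\mathsf E_\Pi\sum_kh_kN_{n,k}^2=\sum_k\sum_{j<n}(2j+1)\,\mathsf E_\Pi\bigl[h_kI\{N_{n,k}>j\}\bigr]=2\,\mathsf E_\Pi\sum_k\sum_{j<N_{n,k}}I_{k,j}.$$
The last double sum runs over $n$ distinct items, so our design minimizes it for every realization. Finally,
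$$L_n=\sum_kh_kN_{n,k}^2-n^2\Big/\sum_kh_k^{-1},$$
and the second term is integrable and does not depend on the design. □

PROOF OF THEOREM 4.2. The plan is to replace the random number of patients on the two treatments by a time that depends only on their pooled responses.

We first recall Altham's (1969) identity
$$\pi(t)=\mathsf P\{U<U'\},$$
where $U\sim\mathrm{Beta}(s_1,f_1+1)$ and $U'\sim\mathrm{Beta}(s_2+1,f_2)$ are independent. Here $U=0$ if $s_1=0$, and $U'=1$ if $f_2=0$. It shows that $\pi$ is nonincreasing for $\succeq$. Hence $R=\{t:\pi^*(t)\le\alpha\}$ is an upper set for $\succeq$. It does not contain the empty table.

For $K=2$ the result follows from Theorem 3.1, so let $K\ge3$. Condition on all the variables $\xi_{j,k}$ with $k\ge3$, and on the four lists in the proof of Theorem 3.1. Then $I_1$ and $I_2$ are nondecreasing functions of the counts of binary responses. By continuity we may assume $0<P_1\le P_2<1$.

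Run the index rule indefinitely for treatments 1 and 2 alone. This is a monotone rule. With $T_m$ and $C_m$ as in Lemma A.3, we have $T=T_\tau$, where $\tau=N_{n,1}+N_{n,2}$.

To account for ties, use the keys $\kappa_k=(I_k,k)$, ordered lexicographically, and put
$$\kappa(t)=\min\{\kappa_1(t^{(1)}),\kappa_2(t^{(2)})\}.$$
The sequence $\kappa(T_m)$ is nondecreasing. Let $J_1\le J_2\le\cdots$ be the keys of the items of the other treatments. Call a table $t$ *early* if $|t|<n$ and $\kappa(t)<J_{n-|t|}$, and *late* otherwise. The trial takes the first $n$ items, so $T_m$ is early if and only if $m<\tau$.

An *entrance* is an attainable step $t\to t'$ with $t$ early, $t\notin R$ and $t'\in R$. An *exit* is an attainable step $u\to u'$ with $u$ late, $u\in R$ and $u'\notin R$. We claim that
$$c(u')\le c(t)\quad\text{holds for no entrance }t\to t'\text{ and exit }u\to u'.\tag{A.10}$$

Suppose that it does hold. Then $|u|<|t|<n$, so
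$$\kappa(t)<J_{n-|t|}\le J_{n-|u|}<\kappa(u).$$
Since $R$ is an upper set, the entrance adds a success on treatment 1 or a failure on treatment 2. Likewise, the exit adds a failure on treatment 1 or a success on treatment 2. We treat the case in which the entrance adds a success on treatment 1. The other follows by exchanging both the treatments and the outcomes.

Write $t-u=(\Delta s_1,\Delta f_1,\Delta s_2,\Delta f_2)$. Put $e=1$ if the exit adds a failure, and $e=0$ otherwise. From $c(u')\le c(t)$,
$$\Delta s_1+\Delta s_2\ge0,\qquad\Delta f_1+\Delta f_2\ge e .$$
Treatment 1 is chosen at $t$, so $\kappa_1(t^{(1)})=\kappa(t)<\kappa_1(u^{(1)})$. This rules out $u^{(1)}\le t^{(1)}$. We can also rule out $u^{(2)}\ll t^{(2)}$, for then the last assignment to treatment 2 on the way to $t$ would have had key at least $\kappa_2(u^{(2)})>\kappa(t)$. Therefore
$$\min(\Delta s_1,\Delta f_1)\le-1,\qquad\min(\Delta s_2,\Delta f_2)\le0 .$$

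If $\Delta f_1\le-1$, we obtain in turn $\Delta f_2\ge1$, $\Delta s_2\le0$ and $\Delta s_1\ge0$. Then $t\succeq u$, which is impossible because $u\in R$ and $t\notin R$.

If $\Delta s_1\le-1$, we obtain in turn $\Delta s_2\ge1$, $\Delta f_2\le0$ and $\Delta f_1\ge e$. Then $u'\succeq t'$, which is impossible because $t'\in R$ and $u'\notin R$. This proves (A.10).

Let $D$ be the set of pairs of counts $c$ with $c\le c(t)$ for some entrance $t\to t'$. It is finite, nonrandom given our conditioning, and closed downward. If it is empty, then $T\notin R$ and we are done. Otherwise let $\nu$ be the last $m$ with $C_m\in D$.

Suppose that $T_\tau\in R$. If $\tau\le\nu$, then (A.10) excludes an exit between times $\tau$ and $\nu$, so $T_\nu\in R$. If $\tau>\nu$, then the definition of $D$ excludes an entrance starting after time $\nu$, so $T_{\nu+1}\in R$. In both cases $T_\nu$ is obtained from a table in $R$ by leaving out at most one patient. Hence $\pi(T_\nu)\le\alpha$.

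Since $\{\nu=m\}=\{C_m\in D,\ C_{m+1}\notin D\}$, Lemma A.3(ii) gives
$$\mathsf P\{T\in R\}\le\sum_m\mathsf P\{\pi(T_m)\le\alpha,\ \nu=m\}\le\alpha\sum_m\mathsf P\{\nu=m\}=\alpha .$$
Averaging over the variables on which we conditioned completes the proof. □
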